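\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\xs}{x^{\star}}
\newcommand{\zs}{\zeta_{\star}}
\newcommand{\lb}{\bar{\ell}}
\newcommand{\St}{\underline{\mathfrak{S}}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\title{Anti-Eigenvalue Tunneling in One-Cut Matrix Models\\ from Triangular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari\~no, Schiappa and Schwick found that matrix integrals with tunneled eigenvalues and anti-eigenvalues are sums of sectors of the resonant transseries, weighted by Borel residues. We give a short proof, for all sectors and to all orders in the string coupling, in which no multiple integral is evaluated. Eigenvalues become upper-triangular jumps of a $2\times2$ Riemann--Hilbert problem, anti-eigenvalues become lower-triangular ones, and the forward Stokes automorphism follows from adding matrix entries. We assume a real polynomial potential with one cut and a real saddle, and we fix the endpoint prescription of the integrals and the integration constants of the transseries. To identify the weights as Borel residues we also assume that no other saddle shares the Stokes line. The Borel summability which is needed is proved along the way.
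\end{abstract}

\section{Introduction and Summary}

The large $N$ expansion of a hermitian matrix model diverges, and the string equation shows what must be added to complete it. Its formal solution is a transseries with two parameters and two opposite instanton actions $\pm A$ \cite{gikm,asv}. The sectors built from $\rme^{-A/g}$ alone, $g$ being the string coupling, have long been understood in terms of eigenvalues which tunnel from the cut to a saddle of the effective potential \cite{david,msw}. Mari\~no, Schiappa and Schwick \cite{mss} accounted for the remaining sectors by letting \textit{anti-eigenvalues} tunnel as well. Their main result, the ``bridge'', says that the integral over $\ell$ eigenvalues and $\lb$ anti-eigenvalues is a sum of the sectors $(\ell-p,\lb-p)$, weighted by Borel residues.

In \cite{mss} the bridge is reached by flipping sheets in determinant correlators, and by formally equating the resurgent discontinuity with a jump of integration contours. It is then tested one sector at a time. This takes principal values, auxiliary integrations and partial fractions, and among the mixed configurations it reaches the lowest orders of $(1|1)$ and $(2|1)$. Further models and configurations are treated in \cite{sst,emm,local,global}. We know of no earlier proof covering all sectors.

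The argument becomes short if one sums the sectors first. Give each eigenvalue a weight $u$ and each anti-eigenvalue a weight $v$. We shall see that the sum is governed by a $2\times2$ matrix function which jumps by $\mat{1}{u}{0}{1}$ on the eigenvalue contour and by $\mat{1}{0}{-v}{1}$ on the anti-eigenvalue contour. Since its jumps are constant, this function solves the string equation. Differentiating in $u$ or $v$ adds one eigenvalue or anti-eigenvalue. Crossing the Stokes line merely regroups the jumps, and sends $(u,v)$ to $(u+1-uv,v)$. The bridge is the Taylor expansion of these three facts.

The tools are classical. Fokas, Its and Kitaev \cite{fik} introduced the Riemann--Hilbert description of the string equation. The asymptotic method is that of \cite{dz,dkmvz}, with an outer solution like the one used for the birth of a cut \cite{bl}. Reading a nonlinear Stokes map from the invariance of monodromy data is a method of Takei and Kapaev. For Painlev\'e~I see \cite{kapaev,vsv,im,it}, where \cite{im} has a map of the same form as ours, and see \cite{amno} for a rigorous WKB treatment. Our generating function is defined by the Malgrange form \cite{bertola}, and sums of a similar kind appear in \cite{hn}. What we add is the identification of anti-eigenvalues with lower-triangular jumps, and the proof which results. No result of \cite{mss} is used in it.

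Section~\ref{sec:statement} defines both sides of the bridge and states the theorem. The setting is a real potential with one cut and a real saddle, and for the Stokes data this saddle must be alone on its Stokes line. Borel residues are defined through the lateral sums of the string-equation solution. We do not study its Borel transforms in other directions, nor the additive constant of the free energy, which \cite{mss} also sets aside. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:examples} compares with the explicit calculations of \cite{mss}.

\section{Transseries, Matrix Integrals, and the Bridge}\label{sec:statement}

\subsection{The Resonant Transseries}\label{subsec:transseries}

Let $V$ be a real polynomial and $t=gN>0$, with one-cut spectral curve
\begin{equation}
y(x)=M(x)\sqrt{(x-a)(x-b)}=V'(x)-\frac{2t}{x}+O(x^{-2}).
\end{equation}
We assume that $a<b<\xs$, that the polynomial $M$ is positive on $[a,\xs)$, and that it has a simple zero at $\xs$. Put
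\begin{equation}
\varphi(x)=\int_b^x y\,\rmd x,\qquad A=\varphi(\xs)>0,\qquad
q=\frac{g\,(b-a)^2}{16\,|\varphi''(\xs)|\,(\xs-a)^2(\xs-b)^2}.
\end{equation}
A \textit{$\theta$-line} is a curve issuing from $a$, $b$ or $\xs$ along which $\rme^{-\rmi\theta}y\,\rmd x$ is real. The single-saddle setting of \cite{mss} is expressed by the condition
\begin{equation}\label{eq:H}
\text{$[b,\xs]$ is the only $0$-line which ends at a zero of $y$.}\tag{H}
\end{equation}

With $(Qf)_N=f_{N+1}+d_Nf_N+R_Nf_{N-1}$, the string equations are
\begin{equation}\label{eq:string}
V'(Q)_{N,N}=0,\qquad V'(Q)_{N,N-1}=gN.
\end{equation}
Their resonant transseries solution has the form
\begin{equation}\label{eq:R}
R=\sum_{n,m\ge0}\xi_1^n\xi_2^m\,R^{[n,m]},\qquad
\xi_1=\sigma_1\rme^{-A/g}(\kappa q)^{-\mu},\quad
\xi_2=\sigma_2\rme^{A/g}(\kappa q)^{\mu},\quad \mu=\sigma_1\sigma_2.
\end{equation}
Each $R^{[n,m]}$ is a power series in $\sqrt g$ with coefficients depending on $t$, and the constant $\kappa>0$ is a matter of convention. The sector $R^{(n,m)}$ is the coefficient of $\sigma_1^n\sigma_2^m\rme^{-(n-m)A/g}$, and its logarithms come from expanding $(\kappa q)^{\pm\mu}$. The partition function and its sectors $Z^{(n,m)}$ are defined by
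\begin{equation}\label{eq:toda}
Z(t+g)\,Z(t-g)=R(t)\,Z(t)^2 .
\end{equation}
We scale $\sigma_1,\sigma_2$ so that the terms of $\log Z$ with $n\ne m$ begin with $\sqrt q\,(\xi_1+\xi_2)$. As usual, integration constants remain to be chosen, in the parameters and in the sectors of $\log Z$ with $n=m$.

The Stokes automorphism relates the two lateral Borel sums, $\mathcal S_{\theta^+}=\mathcal S_{\theta^-}\circ\St_\theta$. The Borel residue $\mathsf S_{(n,m)\to(n',m')}$ is the coefficient of $\rme^{-(n'-m')A/g}R^{(n',m')}$ in $\St_\theta\big(\rme^{-(n-m)A/g}R^{(n,m)}\big)$. Here $\theta=0$ if $n-m$ increases and $\theta=\pi$ if it decreases.\footnote{This is the sign used in subsection~3.3 of \cite{mss}. Subsection~2.1 there has the opposite sign, which cancels in \eqref{eq:bridge} when $\ell,\lb\ge1$. We also set $\mathsf S_{(n,m)\to(n,m)}=1$.} As in \cite{mss}, the same numbers are attached to the sectors of $Z$.

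\subsection{The Tunneling Integrals}\label{subsec:integrals}

Let $\CZ_N=\frac1{N!}\int\Delta(\lambda)^2\prod_i\rme^{-V(\lambda_i)/g}\frac{\rmd\lambda_i}{2\pi}$, with the eigenvalues confined to a small real neighborhood of $[a,b]$, and let $\langle\,\cdot\,\rangle_N$ be the corresponding average over a matrix $\mathsf M$. The large $N$ expansions of these quantities are the perturbative one-cut expansions \cite{em}. The integrals of \cite{mss}, divided by the perturbative partition function, are
\begin{align}
\CZ^{(\ell|\lb)}&=\frac1{\ell!\,\lb!}\int_{\bar\CC}\prod_{j=1}^{\lb}\frac{\rmd\bar x_j}{2\pi}\int_{\CC}\prod_{i=1}^{\ell}\frac{\rmd x_i}{2\pi}\;I(x|\bar x),\label{eq:integral}\\
I(x|\bar x)&=\frac{\CZ_{N-\ell+\lb}}{\CZ_N}\,\frac{\Delta(x)^2\Delta(\bar x)^2}{\prod_{i,j}(x_i-\bar x_j)^2}
\left\langle\frac{\prod_i\rme^{-V(x_i)/g}\det(x_i-\mathsf M)^2}{\prod_j\rme^{-V(\bar x_j)/g}\det(\bar x_j-\mathsf M)^2}\right\rangle_{N-\ell+\lb}.
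\end{align}
They are asymptotic objects. We take $g>0$ and discard errors which are $O(g^\infty)$ relative to $\rme^{-(\ell-\lb)A/g}$.

The contour $\CC$ crosses a small disk around $\xs$ from bottom to top, passing to the left of all anti-eigenvalues. This is the contour $\CC_{\text{res}}+\CC^\star$ of \cite{mss}. Since the eigenvalues are integrated first, no principal value is needed. The contour $\bar\CC$ runs from $b$ through $\xs$ to the right end $x_+$ of the disk. At $b$ the large $N$ expansion is singular. For one anti-eigenvalue, \cite{mss} drops the endpoint contribution there and uses primitives which vanish on the cut. We make this rule precise for any number of anti-eigenvalues as follows.

Put $\chi=(\varphi-A)/g$, and let $\gamma$ be the arc from $\xs$ into the lower left quadrant on which $\chi$ is imaginary. Call a function \textit{slow} along a curve if, up to $O(g^\infty)$, it is holomorphic on a fixed neighborhood of the curve and bounded there by a power of $1/g$. Suppose that on $\gamma$, near a point $w\neq\xs$,
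\begin{equation}\label{eq:three}
F=\rme^{\chi}F_++F_0+\rme^{-\chi}F_-
\end{equation}
with slow coefficients. Suppose also that $F_0$ is odd under the exchange of sheets, and slow along a path which starts at the image $w^\dagger$ of $w$ on the other sheet, circles $b$ and ends at $w$. Then
\begin{equation}\label{eq:rule}
\frac12\int_{w^\dagger}^{w}F_0\,\rmd x+\int_w^{x_+}F\,\rmd x
\end{equation}
is a constant plus terms $\rme^{\pm\chi(w)}\times\text{slow}$. The second integral runs along $\gamma$ and then along the real axis. We define $\int_{\bar\CC}F\,\rmd x$ to be this constant.\footnote{Decompositions such as \eqref{eq:three} are unique up to $O(g^\infty)$. In the coordinate $\varphi$ their terms have frequencies $1/g$, $0$, $-1/g$, so convolution with a suitable kernel of width $g$ isolates each one. The two-constants theorem then carries uniqueness along the path.} Several anti-eigenvalues are integrated one at a time, each with $w$ beyond those which remain. For $\lb=1$, the term $F_0$ is the residue left by one eigenvalue at $x=\bar x$, and \eqref{eq:rule} integrates it from $b$.

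\subsection{Statement of the Theorem}

Relate the weights $(u,v)$ to the transseries parameters by
\begin{equation}\label{eq:map}
\Lambda:=1-uv=\rme^{2\pi\rmi\mu},\qquad
\sigma_2=\frac{\Gamma(1+\mu)}{\sqrt{2\pi}\,\kappa^{\mu}}\,v,\qquad \sigma_1=\frac{\mu}{\sigma_2},
\end{equation}
with $\mu=0$ at $uv=0$. Both $\sigma_1/u$ and $\sigma_2/v$ are invertible power series in $uv$.

\begin{theorem}
Let $V$ and $t$ be as in subsection~\ref{subsec:transseries}. The integration constants in $R$ and $Z$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] The series $R^{[n,m]}$ are Borel summable in all sufficiently small directions $\theta\neq0$.
\item[(ii)] The integrals \eqref{eq:integral} are well defined, and to all orders in $u$, $v$ and $g$,
\begin{equation}\label{eq:generating}
\sum_{\ell,\lb\ge0}u^\ell v^{\lb}\,\CZ^{(\ell|\lb)}\simeq\frac{Z(\sigma_1,\sigma_2)}{Z^{(0,0)}}.
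\end{equation}
\item[(iii)] Assume \eqref{eq:H}. Then $\St_0$ acts on $R$ by $(u,v)\mapsto(u+1-uv,v)$, and $\St_\pi$ takes $R$ at $(u,v)=(0,0)$ to $R$ at $(0,1)$. For all $\ell,\lb\ge0$ the bridge holds:
\begin{equation}\label{eq:bridge}
\CZ^{(\ell|\lb)}\simeq\rme^{-(\ell-\lb)A/g}\sum_{p=0}^{\min(\ell,\lb)}
\mathsf S_{(0,0)\to(0,\lb)}\,\mathsf S_{(0,\lb)\to(\ell-p,\lb-p)}\,\frac{Z^{(\ell-p,\lb-p)}}{Z^{(0,0)}}.
\end{equation}
The product of Borel residues here is the coefficient of $u^\ell v^{\lb}$ in $\sigma_1^{\ell-p}\sigma_2^{\lb-p}$.
\end{enumerate}
\end{theorem}

The last two assertions follow from the others. At $u=0$ one has $\sigma_1=0$ and $\sigma_2=v/\sqrt{2\pi}$. By the statement about $\St_\pi$, the coefficient of $v^{\lb}$ in $R$ at $(0,v)$ is thus $\mathsf S_{(0,0)\to(0,\lb)}\rme^{\lb A/g}R^{(0,\lb)}$. Now $\St_0$ sends $(0,v)$ to $(1,v)$. Hence the product of residues is the coefficient of $v^{\lb}$ in $\sigma_1^{\ell-p}\sigma_2^{\lb-p}$ at $u=1$, to which only $u^\ell v^{\lb}$ contributes. So \eqref{eq:bridge} is the coefficient of $u^\ell v^{\lb}$ in \eqref{eq:generating}.

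\section{Instanton Calculus with Triangular Matrices}\label{sec:proof}

\subsection{A Problem with Constant Jumps}

Write $U(c)=\mat1c01$, $L(c)=\mat10c1$, $J=\mat01{-1}0$ and $\tau=\mat100{-1}$. We shall use two identities,
\begin{equation}\label{eq:identities}
L(c)\,J\,L(1/c)=\begin{pmatrix}1/c&1\\0&c\end{pmatrix},\qquad
L(-v)\,U(u)\,L(v/\Lambda)=U(u/\Lambda)\,\Lambda^{-\tau}.
\end{equation}

For a polynomial quadratic differential such as $y^2\rmd x^2$, two points are joined by at most one geodesic, and every trajectory ends at a zero or tends to infinity \cite{strebel}. Therefore only finitely many $\theta$ modulo $\pi$ admit a $\theta$-line ending at a zero. For small $\theta\ne0$ the ten $\theta$-lines tend to infinity, without meeting one another or returning to the geodesic $[a,\xs]$. Orient them outwards, set $\omega=\rme^{2\pi\rmi N}$, and assign the following matrices, where $\pm$ is the sign of $\theta$:
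\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|llll}
\text{from }a&\text{upper: }L(\omega)&\text{middle: }\mat{1/\omega}{-1}{0}{\omega}&\text{lower: }L(1/\omega)\\
\text{from }b&\text{upper: }L(-1/\Lambda)&\text{middle: }U(\Lambda^{\pm1})&\text{lower: }L(-\Lambda)\\
\text{from }\xs&\text{east: }L(-v)&\text{north: }U(u)&\text{west: }L(v\Lambda^{\pm1})&\text{south: }U(-u/\Lambda)
\end{array}
\]
Also assign $J$ to the segment from $a$ to $b$, and $\Lambda^\tau$ to the segment from $\xs$ to $b$. For $\theta<0$ the middle line of $b$ passes below this last segment and the west line passes above it. For $\theta>0$ they change sides.

We seek a matrix $\Psi(x)$, holomorphic off this graph and locally bounded, such that $\Psi_{\text{left}}=\Psi_{\text{right}}\,G$ on an edge carrying $G$, and
\begin{equation}\label{eq:infinity}
\Psi=\left(1+Y/x+O(x^{-2})\right)x^{N\tau}\rme^{-V\tau/2g},\qquad x\to\infty.
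\end{equation}
Here $N=t/g$ may be complex, and both $x^N$ and $\varphi$ are cut along the middle line of $a$. By Liouville's theorem, $\det\Psi=1$ and there is at most one solution. By \eqref{eq:identities}, the jumps around each vertex multiply to $1$. Every piece of $\Psi$ therefore extends to an entire function, and we may move edges and vertices at will.

\subsection{The Transseries and Its Borel Sums}

We now show that $Y_{12}Y_{21}$ is the Borel sum of a transseries \eqref{eq:R} which solves \eqref{eq:string}. Regard $\xi_1,\xi_2$ as independent variables with $|\xi_j|\le\frac12$. Let $g\to0$ in a closed subsector of $|\arg g-\theta|<\pi/2$.

\paragraph{An Approximate Solution:} Uniformize by $x=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$ with $|\zeta|>1$, and let $\zs$ correspond to $\xs$. Outside three small disks around $a$, $b$ and $\xs$, put
\begin{equation}
\Pi=\CN\,B^{-\mu\tau}\rme^{-\varphi\tau/2g},\qquad
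\CN=\frac{1+\rmi J/\zeta}{\sqrt{1-\zeta^{-2}}},\qquad B=\frac{\zeta-\zs}{\zeta\zs-1}.
\end{equation}
The boundary values on $(a,b)$ satisfy $\CN_+=\CN_-J$, $B_+B_-=1$ and $\varphi_+=-\varphi_-$. Moreover $B$ is negative exactly on $(b,\xs)$. So, with the principal power of $B$, the matrix $\Pi$ has the required jumps on both segments.

Near $b$, multiply $\Psi$ on the right by $\Lambda^{\tau/2}$ above the real axis and by $\Lambda^{-\tau/2}$ below it. The jumps become $U(1)$, $L(-1)$, $J$, $L(-1)$, which are those of the Airy parametrix \cite{dkmvz}. The factors $\rme^{\mp\rmi\pi N\tau}$ do the same at $a$. We use this parametrix for $\Pi$ in these two disks.

Near $\xs$, define $s$ by $\varphi=A-gs^2/2$, with the sign for which $B/(s\sqrt q)=1$ at $\xs$. Take the four sectorial solutions of Weber's system
\begin{equation}\label{eq:weber}
\frac{\rmd P}{\rmd s}=\begin{pmatrix}s/2&-\rmi\xi_1\\-\rmi\xi_2&-s/2\end{pmatrix}P,\qquad
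P\simeq\left(1+\frac{\rmi}{s}\begin{pmatrix}0&\xi_1\\-\xi_2&0\end{pmatrix}+\cdots\right)s^{-\mu\tau}\rme^{s^2\tau/4},
\end{equation}
and put
\begin{equation}
\Pi=\CN\left(\frac{B}{s\sqrt q}\right)^{-\mu\tau}P(s)\,q^{-\mu\tau/2}\,\rme^{-A\tau/2g}.
\end{equation}
Next to the east line, the second column of $P$ is $(\rmi\xi_1D_{\mu-1}(s),D_\mu(s))$, in terms of parabolic cylinder functions. The entry $P_{11}$ equals $\rme^{\mp\rmi\pi\mu/2}D_{-\mu}(\mp\rmi s)$ above and below that line. By \cite[(12.2.18)]{dlmf} these two values differ by $-\rmi\sqrt{2\pi}\,D_{\mu-1}(s)/\Gamma(\mu)$. Hence $P$ jumps by $L\big({-\sqrt{2\pi}}\,\xi_2/\Gamma(1+\mu)\big)$ and $\Pi$ jumps by $L(-v)$. This is the reason for \eqref{eq:map}. The jump on the segment is $\Lambda^\tau$. The other three are unipotent and triangular, and are forced to be those of the table because all five multiply to $1$ (for $v=0$, use continuity).

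\paragraph{Borel Summability:} Write $\Psi=CE\,\Pi$, with $C$ the constant diagonal matrix for which $E(\infty)=1$. Outside the disks, the jumps of $E$ on the $\theta$-lines are exponentially close to $1$, by the choice of triangular shapes. On the three circles they are given by the Airy and Weber expansions. These are Gevrey series $1+O(\sqrt g)$: the remainder after $n$ terms is at most $c^{\,n+1}\Gamma(1+\frac n2)|g|^{n/2}$, uniformly in $\xi$.

The matrix $E$ is obtained by inverting a singular integral operator $1+O(\sqrt g)$ on $L^2$, which depends affinely on the jump \cite{dkmvz}. Gevrey expansions with values in a Banach algebra are closed under products, and under inversion when the leading term is invertible \cite[chapter~4]{balser}. So $\Psi$ exists for small $g$. Writing $E_1$ and $\CN_1$ for coefficients of $1/x$ at infinity,
\begin{equation}
R:=Y_{12}Y_{21}=(E_1+\CN_1)_{12}\,(E_1+\CN_1)_{21}
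\end{equation}
is holomorphic in $\xi$ and has a Gevrey expansion of the form \eqref{eq:R}. This expansion is computed from the formal jumps on the circles, so it does not depend on $\theta$.

Changing $\theta$ without changing its sign only deforms the graph. Thus we obtain two functions $R^+$ and $R^-$, each on a sector of opening greater than $\pi$. By Watson's theorem \cite{balser}, a function with a Gevrey expansion on such a sector is the Borel sum of that expansion. Applying this to each Taylor coefficient in $\xi$ gives $R^\pm=\mathcal S_{0^\pm}R$.

\paragraph{The String Equation:} Keep $u$, $v$ and $g>0$ fixed, and write $\eta_N=Y_{12}$. The jumps do not change under $N\mapsto N+1$. Hence $\Psi_{N+1}\Psi_N^{-1}$ is entire with determinant $1$, and \eqref{eq:infinity} gives
\begin{equation}\label{eq:transfer}
\Psi_{N+1}=\begin{pmatrix}x-d_N&-\eta_N\\1/\eta_N&0\end{pmatrix}\Psi_N,
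\end{equation}
where the lower left entry is $Y_{21}$ at $N+1$. So $R_N=\eta_N/\eta_{N-1}$, and both entries $f_N$ of the first row of $\Psi_N$ satisfy $xf=Qf$. Likewise $\Psi_N'\Psi_N^{-1}$ is a polynomial. Therefore $f'=Wf$ for a single band matrix $W$, common to both entries.

The first entry behaves as $x^N\rme^{-V/2g}$. So $W+V'(Q)/2g$ is strictly lower triangular, with $N$ in position $(N,N-1)$. The second behaves as $\eta_Nx^{-N-1}\rme^{V/2g}$, so $W-V'(Q)/2g$ is strictly upper triangular. Subtracting gives \eqref{eq:string}. All expansions are locally uniform in $t$, so the transseries solves \eqref{eq:string} too. This proves (i).

\subsection{The Stokes Automorphism}

Assume \eqref{eq:H}, fix a small $g>0$, and let $\theta\to0$. If $\theta<0$, the middle line of $b$ follows $[b,\xs]$ and then the south line, while the west line follows $[b,\xs]$ and then the upper line of $b$. If $\theta>0$, they join the north line and the lower line instead. Slide $\xs$ to $b$ and merge the lines which run together, adding their entries. Both problems now live on the same graph. They agree at $a$ and on the cut, and their other jumps are
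\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
&\text{lower}&\text{south}&\text{east}&\text{north}&\text{upper}\\\hline
\theta<0&L(-\Lambda)&U\big(\frac{1-u}{\Lambda}\big)&L(-v)&U(u)&L\big(\frac{v-1}{\Lambda}\big)\\
\theta>0&L(-\Lambda(1-v))&U\big({-\frac u\Lambda}\big)&L(-v)&U(u+\Lambda)&L\big({-\frac1\Lambda}\big)
\end{array}
\]
Replacing $u$ by $u+\Lambda$ replaces $\Lambda$ by $\Lambda(1-v)$, and turns the first row into the second. By uniqueness,
\begin{equation}
R^+(u,v)=R^-(u+1-uv,\,v).
\end{equation}
For $(u,v)$ near $(0,0)$, the values of $\xi$ on both sides are small. Both sides are then convergent series in $\xi$, and may be expanded in $u$ and $v$. This is the statement about $\St_0$.

The statement about $\St_\pi$ follows by symmetry. Take $\mu=0$, and replace each formal jump of $E$ by its inverse transpose, that is, by its conjugate under $J$. This fixes $\CN$ and does not change $R$. It acts on the Airy series as $g\mapsto-g$, as their jump across the cut shows. The Weber series is
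\[
U\big(\rmi\xi_1(s^{-1}-s^{-3}+3s^{-5}-\cdots)\big)\ \text{ at }\xi_2=0,\qquad
L\big({-\rmi}\xi_2(s^{-1}+s^{-3}+3s^{-5}+\cdots)\big)\ \text{ at }\xi_1=0.
\]
The inverse transpose of the first is the second, with $s\mapsto-\rmi s$ and $\xi_2=-\rmi\xi_1$. Hence, as formal series,
\begin{equation}
R\big(\xi_1,0;\sqrt g\big)=R\big(0,-\rmi\xi_1;\rmi\sqrt g\big).
\end{equation}
We have seen that $\St_0$ takes the perturbative series to $\sigma=(\rmi/\sqrt{2\pi},0)$. So $\St_\pi$ takes it to $\sigma=(0,1/\sqrt{2\pi})$, which is $(u,v)=(0,1)$. Only (ii) remains to be proved.

\subsection{Adding Eigenvalues and Anti-Eigenvalues}

Take $\theta<0$, $g>0$, $|u|\le g\,\rme^{A/g}$ and $|v|\le g\,\rme^{-A/g}$. The identities below hold uniformly up to $O(g^\infty)$, once the constant $C$ and the evident powers of $\rme^{A/g}$ are removed. By Cauchy's estimates they may be differentiated in $u$ and $v$.

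Let $\psi$ and $\bar\psi$ be the columns of $\Psi$ between the south and east lines, continued to entire functions. Write $f\wedge e=\det(f,e)$, and $ff^\wedge$ for the matrix $e\mapsto f\,(f\wedge e)$. Define the symmetric kernel
\begin{equation}
K(x,z)=\rmi\,\frac{f(x)\wedge f(z)}{x-z},
\end{equation}
where $f$ means $\psi$ at an eigenvalue and $\bar\psi$ at an anti-eigenvalue.

\paragraph{The Integrand:} At $u=v=0$, the jumps of $E$ agree up to exponentially small terms with those of the orthogonal-polynomial problem for $\CZ_N$ \cite{fik,dkmvz}. So $\psi$ and $\bar\psi$ have the same expansions as the weighted orthogonal polynomials and their Cauchy transforms. For the kernel built from those, Borodin and Strahov \cite[theorem~1.2.2]{bs} give the exact finite-$N$ identity\footnote{In their notation, take $\alpha^-=\beta^-=x$ and $\alpha^+=\beta^+=\bar x$. Their two-point averages are the entries of $K$, apart from the exponential weights and from factors $\pm\rmi$ in the off-diagonal blocks, which cancel in the determinant.}
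\begin{equation}\label{eq:det}
I(x|\bar x)=\det\big[K(z_i,z_j)\big],\qquad z=(x_1,\dots,x_\ell,\bar x_1,\dots,\bar x_{\lb}).
\end{equation}
We may let $\CC$ follow $\gamma$ at distance $g$ as it passes around the anti-eigenvalues. Then the factors $\rme^{-\chi(x_i)}$ and $\rme^{\chi(\bar x_j)}$ stay bounded, and the poles cost only powers of $g$. So in \eqref{eq:integral} we may use \eqref{eq:det} with our own kernel at $u=v=0$.

\paragraph{Varying the Jumps:} For $\partial=\partial_u$ or $\partial_v$, the matrix $\partial\Psi\,\Psi^{-1}$ vanishes at infinity. It is therefore the Cauchy integral of its additive jumps $\Psi_{\text{right}}\,\partial G\,G^{-1}\Psi_{\text{right}}^{-1}$. We claim that
\begin{equation}\label{eq:variation}
\partial_u\Psi\,\Psi^{-1}(z)\Big|_{v=0}=\int_{\CC}\frac{\rmd x}{2\pi\rmi}\,\frac{\psi\psi^\wedge}{x-z},\qquad
\partial_v\Psi\,\Psi^{-1}(z)=\int_{\bar\CC}\frac{\rmd x}{2\pi\rmi}\,\frac{\bar\psi\bar\psi^\wedge}{x-z}.
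\end{equation}
The first formula is immediate, since at $v=0$ the south and north lines form $\CC$ and carry $U(u)$ upwards. For the second, move the vertex from $\xs$ to $w\in\gamma$, so that the east line now starts along $\gamma$. We need it for $z$ near the east line and away from $w$, and for large $z$. Between the segment and the south line, the columns of $\Psi$ are $\psi$ and $\phi=\bar\psi+(u/\Lambda)\psi$. They equal $\rme^{-\varphi/2g}$ and $\rme^{\varphi/2g}$ times slow vectors. Hence
\begin{equation}\label{eq:split}
\bar\psi\bar\psi^\wedge=\phi\phi^\wedge+\frac u\Lambda\,\Psi\tau\Psi^{-1}+\frac{u^2}{\Lambda^2}\,\psi\psi^\wedge
\end{equation}
has the form \eqref{eq:three}. Its middle term $F_0$ is odd, because $J\tau J^{-1}=-\tau$. For the same reasons, the rule \eqref{eq:rule} applies to all the integrands below, which are quadratic in $\bar\psi(x)$.

Now differentiate the table in $v$. The additive jump is $\bar\psi\bar\psi^\wedge$ on the east line and zero on the north line. On the west line, the segment and the south line, it is minus the first, second and third term of \eqref{eq:split}. The east line gives the second integral in \eqref{eq:rule}. The west and south integrands decay away from $w$, so integration by parts leaves only terms $\rme^{\pm\chi(w)}\times\text{slow}$.

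In the disk at $b$, use $\Psi\Lambda^{\pm\tau/2}$ in place of $\Psi$. Its jumps there do not depend on $v$. In exchange we get a jump $\frac12F_0$ on each half of the circle, oriented from the cut towards the segment. Together with the segment, these give the first integral in \eqref{eq:rule}. The lines of $b$ outside the disk contribute exponentially small terms. This proves \eqref{eq:variation}.

\paragraph{Summing the Integrals:} Let $(\partial,\int)$ stand either for $(\partial_u,\int_\CC)$ at $v=0$, or for $(\partial_v,\int_{\bar\CC})$ with all arguments anti-eigenvalues. Applying \eqref{eq:variation} to $f(z)$ gives $\partial f(z)=-\int\frac{\rmd x}{2\pi}f(x)K(x,z)$, and therefore
\begin{equation}
\partial K(z,z')=-\int\frac{\rmd x}{2\pi}\,K(z,x)K(x,z').
\end{equation}
Define $T(u,v)$ by $T(0,0)=1$ and
\begin{equation}\label{eq:T}
\partial\log T=\int\frac{\rmd x}{2\pi}\,K(x,x),
\end{equation}
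integrating first in $u$ and then in $v$. Expanding a determinant along its last row and column shows that
\begin{equation}
\partial\Big(T\det\big[K(z_i,z_j)\big]_{i,j\le n}\Big)=\int\frac{\rmd z_{n+1}}{2\pi}\;T\det\big[K(z_i,z_j)\big]_{i,j\le n+1}.
\end{equation}
Apply this $\lb$ times in $v$, set $v=0$, and then apply it $\ell$ times in $u$ under the integrals. Each anti-eigenvalue integrand which arises is a derivative in $u$ and $v$ of some $T\det K$. It thus has the form \eqref{eq:three}, and the iterated integral is well defined. By \eqref{eq:det},
\begin{equation}\label{eq:taylor}
\partial_u^\ell\,\partial_v^{\lb}\,T(0,0)=\ell!\,\lb!\;\CZ^{(\ell|\lb)}.
\end{equation}

It remains to recognize $T$. In the disk at $\xs$, the integrand of \eqref{eq:T} is a series in $\sqrt g$ whose terms are holomorphic functions of $x$ times products of two entries of $P(s)$. These products have complete expansions at large $s$. By the standard theory of such two-scale integrals \cite[chapter~4]{bh}, the Taylor coefficients of $T$ have complete expansions in $\sqrt g$ and $\log g$.

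Let $f_1$ be the first component of $f$. By \eqref{eq:transfer}, $K_{N+1}(x,x)-K_N(x,x)=\rmi f_1^2/\eta_N$. On the other hand, the $1/z$ term of \eqref{eq:variation} gives $\partial\eta_N=\int\frac{\rmd x}{2\pi}\,\rmi f_1^2$. Hence
\begin{equation}\label{eq:ratio}
\frac{T_{N+1}}{T_N}=\frac{\eta_N(u,v)}{\eta_N(0,0)},\qquad\text{and so}\qquad
\frac{T_{N+1}T_{N-1}}{T_N^2}\simeq\frac{R}{R^{(0,0)}}.
\end{equation}
Thus $Z=Z^{(0,0)}T$ solves \eqref{eq:toda}, and \eqref{eq:taylor} is \eqref{eq:generating}.

\paragraph{Normalization:} Finally we check the scale of $\sigma_1$ and $\sigma_2$. To order $\sqrt g$, the matrix $E_1$ is the residue at $\xs$ of the $1/s$ term in \eqref{eq:weber}, conjugated by $\CN$. Also $(\CN_1)_{12}=\rmi(b-a)/4$, and $C$ depends on $\mu$ through $\zs^{-\mu\tau}$. This gives
\begin{equation}
\frac{\eta_N(u,v)}{\eta_N(0,0)}=\zs^{-2\mu}\Big(1+\sqrt q\,\big[(\zs^{2}-1)\,\xi_1+(\zs^{-2}-1)\,\xi_2\big]+O(g)\Big).
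\end{equation}
Since $\partial_ty\,\rmd x=-2\,\rmd\zeta/\zeta$, we have $\partial_tA=-2\log\zs$. The shift $t\mapsto t+g$ therefore multiplies $\xi_1^n\xi_2^m$ by $\zs^{2(n-m)}+O(g)$. So \eqref{eq:ratio} determines the terms of $\log T$ with $n\neq m$, and they are
\begin{equation}\label{eq:leading}
\sqrt q\,(\xi_1+\xi_2)+O(g).
\end{equation}
This completes the proof of the theorem.\hfill$\square$

\section{Examples and Checks}\label{sec:examples}

\subsection{Resonance and Logarithms}

The longest calculation in \cite{mss} is that of the $(2|1)$ integral. Here it is one Taylor coefficient. By \eqref{eq:map},
\begin{equation}
\rme^{A/g}\xi_1=\frac{\sqrt{2\pi}\,\mu\,q^{-\mu}}{v\,\Gamma(1+\mu)}
=\frac{\rmi u}{\sqrt{2\pi}}\Big(1+\frac{\rmi uv}{2\pi}\big(\gamma_{\text E}-\log q-\rmi\pi\big)+\cdots\Big).
\end{equation}
The coefficients of $u$ and $u^2v$ in \eqref{eq:leading} then give, to leading order,
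\begin{equation}
\CZ^{(1|0)}\sim\rmi\sqrt{\frac q{2\pi}}\,\rme^{-A/g},\qquad
\CZ^{(2|1)}-\CZ^{(1|0)}\CZ^{(1|1)}\sim\frac{\rmi}{2\pi}\big(\gamma_{\text E}-\log q-\rmi\pi\big)\,\CZ^{(1|0)}.
\end{equation}
This is the result of subsection~3.6 of \cite{mss}, with $V''_{\text{h;eff}}(\xs)=\rme^{-\rmi\pi}|\varphi''(\xs)|$ in both the square root and the logarithm. Euler's constant $\gamma_{\text E}$ appears for every potential because it is $-\Gamma'(1)$.

\subsection{The Cubic Matrix Model}

For $V=\frac12x^2-\frac\lambda6x^3$ the only zeros of $y$ are $a$, $b$ and $\xs$. Along any path from $a$ to one of the other two, the imaginary part of $\int y\,\rmd x$ is an odd multiple of $2\pi t$. Together with the uniqueness of geodesics, this proves \eqref{eq:H}. With $r=(b-a)^2/16$ one finds
\begin{equation}
q=\frac{g\,\lambda^4r}{16\,(1-3\lambda^2r)^{5/2}}.
\end{equation}
The logarithms in \cite{mss} have argument $(1-3\lambda^2r)^5/(108\lambda^8r^2g^2)=(96\sqrt3\,q)^{-2}$, so their convention is $\kappa=96\sqrt3$.

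The map $\St_0$ fixes $v$ and shifts $\mu$ by $\frac1{2\pi\rmi}\log(1-v)$. Its logarithm is therefore a sum of vector fields $\frac{\rmi}{2\pi k}v^k\partial_\mu$, taken at fixed $v$, one for each action $kA$. Write these in the coordinates $\sigma_1,\sigma_2$. The terms proportional to $\partial_1$, to $\sigma_1\sigma_2\partial_1$ and $\sigma_2^2\partial_2$, and to $\sigma_2\partial_1$ give the Stokes vectors
\begin{equation}\label{eq:vectors}
\boldsymbol S_{(1,0)}=\frac{\rmi}{\sqrt{2\pi}}\begin{bmatrix}1\\0\end{bmatrix},\qquad
\boldsymbol S_{(0,-1)}=\frac{\rmi\,(\gamma_{\text E}+\log96\sqrt3)}{\sqrt{2\pi}}\begin{bmatrix}2\\-1\end{bmatrix},\qquad
\boldsymbol S_{(1,-1)}=\frac{\rmi}{4}\begin{bmatrix}2\\0\end{bmatrix}.
\end{equation}
These are the values found in subsection~4.1 of \cite{mss},\footnote{The second component of $\boldsymbol S_{(0,-1)}$ is printed there with the opposite sign. The $(2|1)$ integral determines only the first component.} and matched there to the Painlev\'e~I data of \cite{bssv} by a rescaling of the parameters.

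\subsection{The Quartic Matrix Model}

The potential $V=\frac12x^2-\frac\lambda{24}x^4$ has two symmetric saddles, so \eqref{eq:H} fails. It also needs separate treatment in \cite{mss}, and we only indicate the changes, as a further check. Attach at $a$ the mirror image of the lines at $b$ and $\xs$. The regrouping of jumps then takes place separately at the two ends of the cut, and gives the same Stokes map. The outer solution acquires a second factor, in which $B$ is replaced by $(\zeta+\zs)/(\zeta\zs+1)$. This equals $b/\xs$ at $\xs$, so $q$ becomes $\tilde q=q\,(b/\xs)^2$ inside the logarithms. Explicitly,
\begin{equation}
\tilde q^{\,-2}=\frac{16}{9g^2}\,\frac{(3-\lambda r)^3(3-3\lambda r)^5}{\lambda^6r^4},
\end{equation}
which is the argument of the logarithm in subsection~4.2 of \cite{mss}. Multiplying $\sigma_1$ and $\sigma_2$ by $\sqrt{6/\lambda}$ turns \eqref{eq:vectors} into the quartic Stokes vectors listed there, with the same exception of one sign.

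\end{document}
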